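\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\hz}{\widehat{z}}

\begin{document}

\title{Pivotal Auto-Encoder Guarantees via\\ a Single Coordinate Move}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pivotal auto-encoder of Goldenstein, Sulam and Romano computes a sparse code by minimizing an unsquared residual plus an $\ell_1$ penalty. Its main guarantee bounds every entry of the coding error, and thereby identifies the support, with a bias that does not change when the noise is rescaled. The existing proof rests on subgradient optimality conditions, and its Gaussian version on a four-part concentration lemma. In this paper, we derive the guarantee from the definition of a minimizer and a difference of two squares: if one entry of the code were too far from the truth, moving it closer would lower the objective. The argument uses no convex analysis, no derivatives and no outside results. The Gaussian guarantee then follows from one integral, with a smaller failure probability and without the condition number of the transform. The same proof covers nonnegative codes and nonconvex Lipschitz penalties.
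\end{abstract}

\begin{IEEEkeywords}
Sparse auto-encoders, square root lasso, support recovery, elementary proofs.
\end{IEEEkeywords}

\section{Introduction} \label{sec:intro}
\IEEEPARstart{S}{parse} auto-encoders describe a signal by a code with few active entries. In the transform model, the code of a clean signal $x\in\bR^n$ is $z^*=Wx$, where $W\in\bR^{d\times n}$. The encoder sees only a noisy copy $y$ of $x$, and the classical way to estimate $z^*$ is to soft-threshold $Wy$. The right threshold grows with the noise, so a bias learned at one noise level is poorly suited to another.

Goldenstein, Sulam and Romano~\cite{GSR} address this difficulty with an encoder modeled on the square root lasso~\cite{BCW},
\begin{equation} \label{eq:encoder}
    \hz \in \operatorname*{arg\,min}_{z\in\bR^d} F(z), \quad
    F(z)=\norm{z-Wy}_2+\lambda\norm{z}_1 .
\end{equation}
Their main theorem \cite[Theorem~1]{GSR} bounds $\norm{\hz-z^*}_\infty$ and guarantees support recovery for a bias $\lambda$ that is \emph{pivotal}, meaning independent of the scale of the noise. Two companion results treat the $\ell_2$ error and Gaussian noise \cite[Theorems~2 and~3]{GSR}.

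\textbf{Our contribution.}
We give a self-contained elementary proof of the main theorem, with its original constant. We compare $F(\hz)$ with the value of $F$ at just two points: the true code $z^*$, and the vector obtained from $\hz$ by moving one entry toward its true value. This removes the Karush--Kuhn--Tucker (KKT) conditions, and the subdifferential calculus behind them, from the analysis.

The resulting inequality holds for every $\lambda$, so the Gaussian theorem needs no second argument about the estimator. Its concentration lemma, and the two-sided chi-square estimate quoted there, are replaced by Markov's inequality. Section~\ref{sec:theory} proves all three theorems, numbered as in~\cite{GSR}. Appendix~\ref{app:relu} treats the ReLU form of the encoder, and Appendix~\ref{app:sharp} shows that the constant in the main theorem cannot be lowered.

\section{Related work}
\subsection{Square root lasso} \label{subsec:sqrt}
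Belloni, Chernozhukov and Wang~\cite{BCW} introduced the square root lasso, of which \eqref{eq:encoder} is the case of an identity design. Massias et al.~\cite{MBGS} proved sup-norm bounds for it under incoherent designs. The closest work to ours is the proof in~\cite{GSR}, which adapts their scheme; we know of no later proof of the theorem. It passes through the KKT inequality
\begin{equation} \label{eq:kkt}
    \norm{\hz-Wy}_\infty\leq\lambda\norm{\hz-Wy}_2 ,
\end{equation}
bounds the right side by comparison with $z^*$, and refers to Lounici et al.~\cite[Theorem~4.1]{LPTG} for support recovery.

That proof is short once \eqref{eq:kkt} is granted. The subgradient derivation of \eqref{eq:kkt}, however, uses Fermat's rule, the sum rule and the subdifferentials of two norms, including that of the $\ell_2$ norm at a vanishing residual. Another route goes through the equivalence with the scaled lasso~\cite{SZ} and the soft-thresholding formula, and it treats a vanishing residual separately.

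We keep the comparison with $z^*$ from \cite{MBGS,GSR} and the thresholding step from~\cite{LPTG}, and write both out. We do not use \eqref{eq:kkt}. Indeed, our proof applies unchanged in a setting where \eqref{eq:kkt} is false (Appendix~\ref{app:relu}).

\subsection{Local perturbations}
Excluding a large pointwise error by exhibiting a local change that improves the objective is an established technique in shape-constrained regression. Schmidt-Hieber and Zamolodtchikov~\cite{SHZ} use a competitor lying between the estimate and the truth to analyze Lipschitz least squares. Peng~\cite{Peng} reviews the history of the method and develops it for regularized least squares.

Our coordinate move is an instance of this idea, and can be seen as a finite-step substitute for first-order optimality. Factoring a difference of squared residuals to handle an unsquared loss is also familiar from~\cite{BCW}. What we add is a choice of move for which these two devices alone give the exact constant of~\cite{GSR}.

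\section{Theory} \label{sec:theory}
Let $y=x+\xi$, where $\xi\in\bR^n$ is the noise. Writing $e=W\xi$, we have
\begin{equation*}
    Wy=z^*+e .
\end{equation*}
We denote the support of $z^*$ by $\cS=\{j\in[d]: z^*_j\neq0\}$, and the extreme singular values of $W$ by $s_{\min}$ and $s_{\max}$. Throughout, $\lambda\geq0$ and $\hz$ is any minimizer in \eqref{eq:encoder}. One exists because $F$ is continuous and coercive.

\subsection{Support recovery} \label{subsec:support}
We start with a fixed noise vector and two assumptions.

\begin{assumption} \label{ass:noise}
The number $\epsilon$ satisfies $\norm{e}_2\leq\epsilon$.
\end{assumption}

\begin{assumption} \label{ass:eta}
The number $\eta\geq0$ satisfies $\lambda\norm{z^*}_1\leq\eta\epsilon$.
\end{assumption}

\noindent These include the setting of~\cite{GSR}, where $\epsilon=s_{\max}\norm{\xi}_2$ and $\eta$ is taken as small as possible.

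\begin{theorem} \label{thm:supp}
Under Assumptions~\ref{ass:noise} and~\ref{ass:eta},
\begin{equation} \label{eq:general}
    \norm{\hz-z^*}_\infty\leq\norm{e}_\infty+\lambda(1+\eta)\epsilon .
\end{equation}
In particular, if $e\neq0$ and $\lambda=\norm{e}_\infty/\norm{e}_2$, then
\begin{equation} \label{eq:main}
    \norm{\hz-z^*}_\infty\leq\tau\triangleq\lambda(2+\eta)\epsilon .
\end{equation}
If, in addition, $|z^*_j|>2\tau$ for all $j\in\cS$, then
\begin{equation*}
    \{j\in[d]:|\hz_j|>\tau\}=\cS .
\end{equation*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:supp}]
The residual norm $R=\norm{\hz-Wy}_2$ satisfies
\begin{equation} \label{eq:R}
    R\leq F(\hz)\leq F(z^*)\leq(1+\eta)\epsilon .
\end{equation}
Hence, if \eqref{eq:general} fails, some index $j$ has
\begin{equation*}
    h\triangleq|\hz_j-z^*_j|-|e_j|-\lambda R>0 .
\end{equation*}
Move $\hz_j$ a distance $h$ toward $z^*_j$, and let $R'$ be the new residual norm. The entry stops at distance $|e_j|+\lambda R$ from $z_j^*$. Its distance from $(Wy)_j=z_j^*+e_j$ therefore drops from $q+h$ to $q$, for some $q\geq\lambda R$; in particular, $R'<R$. The penalty grows by at most $\lambda h$, so minimality of $\hz$ gives $R-R'\leq\lambda h$. But then
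\begin{align*}
    2\lambda Rh<(q+h)^2-q^2&=R^2-R'^2\\
    &=(R+R')(R-R')\leq2\lambda Rh ,
\end{align*}
a contradiction. This proves \eqref{eq:general}.

For the stated $\lambda$ we have $\norm{e}_\infty\leq\lambda\epsilon$, which gives \eqref{eq:main}. Finally, \eqref{eq:main} yields $|\hz_j|\leq\tau$ for $j\notin\cS$, and $|\hz_j|\geq|z^*_j|-\tau>\tau$ for $j\in\cS$.
\end{proof}

\begin{remark}
In \cite[Theorem~1]{GSR}, the condition $|z^*_j|>2\tau$ is printed for all $j\in[d]$, which would leave $z^*$ with no zero entries. We impose it only on $\cS$, so Theorem~\ref{thm:supp} covers both the printed statement and the sparse case it is meant for.
\end{remark}

\subsection{Estimation error}
The $\ell_2$ guarantee needs only \eqref{eq:R}. Here the reasoning is that of~\cite{GSR}, and we include it for completeness.

\begin{theorem} \label{thm:l2}
Under Assumptions~\ref{ass:noise} and~\ref{ass:eta},
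\begin{equation*}
    \norm{\hz-z^*}_2\leq(2+\eta)\epsilon .
\end{equation*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
Apply \eqref{eq:R} to $\norm{\hz-z^*}_2\leq R+\norm{e}_2$.
\end{proof}

\subsection{Gaussian noise} \label{subsec:gauss}
Since \eqref{eq:general} holds for every bias, we may also use it with a bias chosen before the noise is drawn. We only need upper bounds on $\norm{e}_\infty$ and $\norm{\xi}_2$.

\begin{assumption} \label{ass:gauss}
The noise has law $\cN(0,\sigma^2I_n)$, with $\sigma>0$.
\end{assumption}

\begin{assumption} \label{ass:rows}
Each row of $W$ has Euclidean length one.
\end{assumption}

\begin{theorem} \label{thm:gauss}
Suppose that Assumptions~\ref{ass:gauss} and~\ref{ass:rows} hold, and take
\begin{equation*}
    \lambda=a\sqrt{\frac{2\log d}{n}},\qquad a>0 .
\end{equation*}
Let $\eta$, which may depend on $\xi$, satisfy Assumption~\ref{ass:eta} with $\epsilon=s_{\max}\norm{\xi}_2$. Then
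\begin{equation} \label{eq:gauss}
    \norm{\hz-z^*}_\infty\leq\lambda\big(2+2\eta+\tfrac{1}{s_{\max}}\big)\sqrt{n}\,s_{\max}\sigma ,
\end{equation}
except with probability at most $\sqrt2\,d^{1-a^2/2}+\exp(-n/2)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We use Chernoff's method. A vector $g\sim\cN(0,I_k)$ satisfies
\begin{equation*}
    \mathbb{E}\exp\big(\norm{g}_2^2/4\big)
    =\Big(\int_{\bR}\frac{\exp(-u^2/4)}{\sqrt{2\pi}}\,du\Big)^k=2^{k/2},
\end{equation*}
so $\bP(\norm{g}_2>t)\leq2^{k/2}\exp(-t^2/4)$ for $t\geq0$, by Markov's inequality. Each $e_j/\sigma$ is standard normal by Assumption~\ref{ass:rows}. Taking $k=1$ with a union bound, and then $k=n$, we obtain
\begin{align*}
    \bP\big(\norm{e}_\infty>\lambda\sqrt n\,\sigma\big)&\leq\sqrt2\,d^{1-a^2/2},\\
    \bP\big(\norm{\xi}_2>2\sqrt n\,\sigma\big)&\leq2^{n/2}\exp(-n)\leq\exp(-n/2).
\end{align*}
Outside these two events, the right side of \eqref{eq:general} is at most $\lambda\sqrt n\,\sigma+2\lambda(1+\eta)\sqrt n\,s_{\max}\sigma$, which is the bound in \eqref{eq:gauss}.
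\end{proof}

\begin{remark}
Theorem~\ref{thm:gauss} implies \cite[Theorem~3]{GSR}. That result assumes $a\geq2\sqrt2$, has $1/s_{\min}$ in place of $1/s_{\max}$ in \eqref{eq:gauss}, and allows the larger failure probability
\begin{equation*}
    2d^{1-a^2/8}+(1+\exp(2))\exp(-n/24).
\end{equation*}
Its proof controls the ratio $\norm{e}_\infty/\norm{e}_2$ through a lower bound on $\norm{e}_2$, and then multiplies by an upper bound on $\norm{e}_2$. We never form the ratio, so both the lower tail estimate and the condition number $s_{\max}/s_{\min}$ disappear.
\end{remark}

\section{Conclusion}
The recovery guarantees of the pivotal auto-encoder follow from testing its objective at two points. The true code bounds the residual, and a move of one coordinate turns this into a bound on each entry of the error. For Gaussian noise, one exponential moment completes the argument and strengthens the known result.

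Like the theorems of~\cite{GSR}, these statements concern exact minimizers for a known transform. It would be interesting to see whether a similar comparison controls the output of the network unrolled for finitely many iterations.

\appendices

\section{Extension to nonnegative codes} \label{app:relu}
The image denoising network of~\cite{GSR} uses ReLU in place of soft-thresholding, which corresponds to minimizing $F$ over $z\geq0$. Our proof covers this problem, as well as nonconvex penalties such as $\sum_j\min(|z_j|,c)$ with $c>0$.

\begin{corollary}
Let $C\subseteq\bR^d$ be a product of intervals that contains $z^*$, and let $P:C\to[0,\infty)$ satisfy $|P(z)-P(z')|\leq\norm{z-z'}_1$. Replace $\norm{z^*}_1$ by $P(z^*)$ in Assumption~\ref{ass:eta}. Then Theorems~\ref{thm:supp}--\ref{thm:gauss} hold for every global minimizer of $\norm{z-Wy}_2+\lambda P(z)$ over $C$.
\end{corollary}

\begin{proof}
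The moved entry lies between $\hz_j$ and $z^*_j$, so both comparison points belong to $C$. The proofs use only that the penalty is nonnegative, is at most $\eta\epsilon$ at $z^*$, and grows by at most $\lambda h$ under the move.
\end{proof}

Inequality \eqref{eq:kkt} can fail in this setting. Take $W=I_2$, $z^*=(1,0)$ and $e=(-1,-1)$, so that $Wy=(0,-1)$ and $\lambda=\norm{e}_\infty/\norm{e}_2=1/\sqrt2$. For $z\geq0$ we have $F(z)\geq1+\lambda\norm{z}_1$, while $F(0)=1$. The constrained minimizer is thus $\hz=0$, and \eqref{eq:kkt} would read $1\leq1/\sqrt2$.

\section{Sharpness of Theorem~\ref{thm:supp}} \label{app:sharp}
Fix $\eta>0$ and integers $d\geq k\geq2/\eta$. Let $W=I_d$ and $t=\eta-2/k\geq0$. On the first $k$ coordinates, set
\begin{equation*}
    z^*=(t+2,t,\dots,t),\qquad e=(-1,1,\dots,1),
\end{equation*}
and let both vectors vanish elsewhere. The pivotal bias is $\lambda=1/\sqrt k$, and Assumptions~\ref{ass:noise} and~\ref{ass:eta} hold with equality for $\epsilon=\sqrt k$. The first $k$ entries of $Wy$ equal $t+1$. By the Cauchy--Schwarz and triangle inequalities, every $z$ satisfies
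\begin{align*}
    F(z)&\geq\frac1{\sqrt k}\sum_{j=1}^k\big(|z_j-(t+1)|+|z_j|\big)\\
    &\geq\sqrt k\,(t+1)=F(0).
\end{align*}
Thus $\hz=0$ is a minimizer, and
\begin{equation*}
    \norm{\hz-z^*}_\infty=t+2=\lambda\big(2+\eta-\tfrac2k\big)\epsilon .
\end{equation*}
Since $k$ can be arbitrarily large, no smaller constant can replace $2+\eta$ in \eqref{eq:main} for all dimensions and all minimizers.

\begin{thebibliography}{9}

\bibitem{GSR}
N.~Goldenstein, J.~Sulam, and Y.~Romano, ``Pivotal auto-encoder via self-normalizing ReLU,'' arXiv:2406.16052, 2024.

\bibitem{BCW}
A.~Belloni, V.~Chernozhukov, and L.~Wang, ``Square-root lasso: Pivotal recovery of sparse signals via conic programming,'' \emph{Biometrika}, vol.~98, no.~4, pp.~791--806, 2011.

\bibitem{MBGS}
M.~Massias, Q.~Bertrand, A.~Gramfort, and J.~Salmon, ``Support recovery and sup-norm convergence rates for sparse pivotal estimation,'' in \emph{Proc. AISTATS}, 2020, arXiv:2001.05401.

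\bibitem{LPTG}
K.~Lounici, M.~Pontil, A.~B. Tsybakov, and S.~van~de Geer, ``Taking advantage of sparsity in multi-task learning,'' arXiv:0903.1468, 2009.

\bibitem{SZ}
T.~Sun and C.-H. Zhang, ``Scaled sparse linear regression,'' \emph{Biometrika}, vol.~99, no.~4, pp.~879--898, 2012.

\bibitem{SHZ}
J.~Schmidt-Hieber and P.~Zamolodtchikov, ``Local convergence rates of the nonparametric least squares estimator with applications to transfer learning,'' \emph{Bernoulli}, vol.~30, pp.~1845--1877, 2024.

\bibitem{Peng}
J.~Peng, ``Sup-norm convergence rates of nonparametric least squares estimators via local perturbations,'' arXiv:2612.09358, 2026.

\end{thebibliography}

\end{document}
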